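# Sharing the Blogosphere: The Memory Cost of Personalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A service that personalizes a daily list of posts must remember something about each reader. El-Arini, Veda, Shahaf and Guestrin store one weight for each of $d$ features, and ask whether a learner can do as well as the lists that a reader's true preferences would have selected. Known methods that achieve this at the optimal rate $\sqrt T$, over $T$ days of arbitrary posts, store a $d\times d$ matrix per reader. We show that a large audience makes these matrices unnecessary, even when the readers' tastes are unrelated. For $N$ readers who draw on the same daily posts, we determine the best regret per reader when the memory per reader lies anywhere between nearly linear and nearly quadratic in $d$. Up to factors $T^{o(1)}$ and polynomials in the size of a day's data, it is

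$$\sqrt T+(T/N)^{3/5}.$$

Our algorithm replaces each reader's matrix with bookmarks into a small public archive. The lower bound holds for every system, regardless of its running time or of how it pools its readers' memory. Thus an audience of about $T^{1/6}$ is necessary and sufficient for the optimal rate with linear memory per reader.

**Keywords:** Personalization, Coverage, Linear Bandits, Memory

## 1 Introduction

How much must a news service remember about you? In the system of El-Arini et al. (2009), the answer is one number per feature. Posts cover features, a reader values coverage according to her preferences, and her feedback moves a single vector of weights.

That system's guarantee concerns only the posts it chose to show. As its authors observe, a reader who loves bagpiping may never see a bagpiping post, and the guarantee will not register the loss. They leave open the problem of competing with the posts that her true preferences would have selected.

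Yue and Guestrin (2011) address this problem by exploring where the estimate is uncertain. Their regret grows as $\sqrt T$, but they record the uncertainty in a matrix. Since different readers see different posts, each needs her own. With the 3,000 or so features extracted by El-Arini et al., a profile of 3,000 numbers becomes one of 4.5 million. Methods that keep a single vector are known, but their regret grows as $T^{3/4}$ (Abe et al., 2003; Foster & Rakhlin, 2020).

This paper asks whether a service must choose between small profiles and fast learning. Our starting point is that *all readers share the same blogosphere*. A reader's matrix is private, but the posts from which it is built are public. We find how far this fact can be exploited.

Our contributions are:

- We give an algorithm with nearly linear private memory and a shared archive of about $R$ days of posts. Its regret scales as $\sqrt T+(T/R)^{3/5}$. It assumes nothing about how posts arise or how readers resemble one another, and it never shares feedback.
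- We prove that every system with subquadratic memory per reader suffers regret about $(T/N)^{3/5}$ when serving $N$ readers. The algorithm's tradeoff is therefore optimal.
- We give a variant based on greedy selection that runs in polynomial time for every list length.

The bounds match in the exponents of $T$ and $N$, but not in their polynomial dependence on the other parameters.

## 2 Coverage and Memory

### 2.1 Posts and Readers

There are $d$ features, $N$ readers and $T$ days. Each day brings an arbitrary *pool* of between $k$ and $n$ posts, common to all readers. A pool specifies a probability $cover_a(i)$ for each post $a$ and feature $i$, and a weight $w_i\in[0,1]$ for each feature. These numbers are multiples of $2^{-\beta}$, where $\beta=\lceil 3\log_2T\rceil$.

A *list* $A=(a_1,\dots,a_k)$ consists of $k$ distinct posts. Following El-Arini et al., the incremental coverage of its $j$th post is the vector $\delta_j$ with coordinates

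$$\delta_j(i)=w_i\,cover_{a_j}(i)\prod_{l<j}\bigl(1-cover_{a_l}(i)\bigr).$$

Write $x(A)=\sum_j\delta_j\in[0,1]^d$. Each reader has an unknown probability vector $\pi^*$ over the features, and values $A$ at $F_{\pi^*}(A)=\langle\pi^*,x(A)\rangle$.

She responds to the $j$th post with $f_j\in\{-1,0,1\}$. As in Yue and Guestrin (2011), the mean of $f_j$ is $\langle\pi^*,\delta_j\rangle$, conditional on everything that precedes the day's feedback.

**Definition 2.1 (Regret).** *A reader who is shown $A_1,\dots,A_T$ has regret*

$$\mathbb E\sum_{t=1}^T\Bigl(\max_A F_{\pi^*}(A)-F_{\pi^*}(A_t)\Bigr),$$

*where the maximum is over lists from the pool of day $t$.*

For $k=1$, each reader faces a linear contextual bandit.

**Definition 2.2 (System).** *A system with $M$ bits per reader carries a state of at most $NM$ bits from one day to the next. Each day it sees the pool, shows every reader a list, observes the feedback and chooses its next state. It knows the date, and may use fresh randomness and unlimited computation within a day.*

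### 2.2 The Value of an Audience

We use $\tilde O$ to hide powers of $\log(dnT)$.

**Theorem 2.3.**

*(i) If $N\ge\max(n,d)$, there is a system with $\tilde O(kd)$ bits per reader under which every reader has regret*

$$\tilde O\Bigl(kd\sqrt T+kd^{7/5}(nT/N)^{3/5}\Bigr).$$

*(ii) For every $\eta\in(0,1/10]$ there is a constant $C$ with the following property. Suppose that $k<n$, $k\le d/2$, $d\ge(\ln T)^C$ and $T\ge d^6N$. For every system with at most $d^2/(\ln T)^C$ bits per reader, there are preferences and a fixed sequence of pools for which the average regret of the readers is at least*

$$\frac{(T/N)^{3/5-\eta}}{64\,kd}.$$

Regret $\Omega(\sqrt T)$ is unavoidable with any amount of memory, by the usual argument about two nearly fair coins (Lattimore & Szepesvári, 2020).

To read off the exponents, fix $k<n$. Take $T=d^c$, $N=T^\nu$ and $M=d^\mu$, with $0<\nu<1<\mu<2$ and $c$ large. As $d\to\infty$, the optimal regret is

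$$T^{\max\{1/2,\ 3(1-\nu)/5\}\pm O(1/c)}.$$

The exponent does not depend on $\mu$. It falls as the audience grows, and reaches $1/2$ at $\nu=1/6$.

## 3 Personalization

A reader's matrix can be approximated using $\tilde O(d)$ of her past lists, so it is natural to store pointers to those lists. This idea has two drawbacks:

- *Archive size.* Different readers point to different days, and the service may have to keep every pool.
- *Unfamiliar days.* If it keeps only a few pools, a reader may meet many posts that her pointers do not describe, and she must still be served well on those days.

We address these in turn. Fix $1\le R\le T$, and put

$$q=R/T,\qquad J=1+d\log_2(2T^2).$$

The service archives each pool independently with probability $q$.

Both parts of the algorithm use the same update. Write $\|e\|_V^2=e^\top Ve$. To compute $\mathrm{Step}(\pi,V,\zeta)$, project $\pi+V^{-1}\zeta$ onto the simplex in the norm $\|\cdot\|_V$. Then round to a probability vector whose coordinates are multiples of $1/(6d^2T^3)$, moving each by at most that amount.

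Let $e$ and $e'$ be the errors relative to $\pi^*$ before and after this update. Projection cannot increase the error, so if $\operatorname{tr}V\le2dT^2$, then

$$\|e'\|_V^2\le\|e\|_V^2+2\langle e,\zeta\rangle+\|\zeta\|_{V^{-1}}^2+1/T.\tag{1}$$

The last term pays for rounding.

### 3.1 Learning with Bookmarks

A reader's profile holds a vector $\pi$, initially uniform, and a sequence of *bookmarks*. A bookmark names an archived day and a list from that day. The bookmarks determine a matrix $V$, initially the identity. This matrix is rebuilt from the archive when needed and is never stored.

Let $C_0=k\sqrt T$. A day proceeds as follows.

1. **Propose** a list $A$ maximizing $\sum_j\bigl(\langle\pi,\delta_j\rangle+C_0\|\delta_j\|^2_{V^{-1}}\bigr)$. Put $H=\sum_j\delta_j\delta_j^\top$. Let $\ell$ be $\operatorname{tr}(V^{-1}H)$ rounded down to a multiple of $1/T$. Set $\omega=\min(1,q/\ell)$, with $\omega=1$ if $\ell=0$.
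2. **Bookmark.** If the pool is archived, then with probability $\min(1,\ell/q)$ bookmark $A$. This replaces $V$ by $V+H/\ell$.
3. **Show or defer.** Independently, with probability $\omega$, show $A$ and replace $\pi$ by $\mathrm{Step}(\pi,V,\zeta)$, where $\zeta=\sum_j(f_j-\langle\pi,\delta_j\rangle)\delta_j$. Otherwise, *defer* the day to the learner of Section 3.2.

A bookmark is made with probability $\omega\ell$, whether or not its list is shown. So $V$ grows in expectation by $\omega H$, which is the rate at which feedback about these directions arrives.

**Claim 3.1.** *There are at most $J-1$ bookmarks. The expected number of deferred days is at most $J/q$. The regret on days when the proposal is shown is at most $6kJ\sqrt T$.*

*Proof.* We have $\operatorname{tr}H\le d$, and $\ell\ge1/T$ at every bookmark. Hence $\operatorname{tr}V\le2dT^2$ and $\det V\le(2T^2)^d$. Each bookmark multiplies $\det V$ by at least $1+\operatorname{tr}(V^{-1}H)/\ell\ge2$. This proves the first statement. With $V$ taken at the start of each day, it also gives

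$$\mathbb E\sum_t\omega\operatorname{tr}(V^{-1}H)\le\mathbb E\sum_t(\omega\ell+1/T)\le J.\tag{2}$$

A day can be deferred only if $\ell>q$. Each such day yields a bookmark with probability $q$, which proves the second statement.

Let $e=\pi-\pi^*$ and $\Phi=\|e\|_V^2$. Step 2 increases $\Phi$ by $\omega\,e^\top He$ in expectation. If the list is shown, then

$$\mathbb E\langle e,\zeta\rangle=-e^\top He,\qquad\|\zeta\|^2_{V^{-1}}\le4k\operatorname{tr}(V^{-1}H).$$

The second bound follows from Cauchy–Schwarz, and a bookmark only decreases its right side. By (1), the expected change in $\Phi$ over the day is at most

$$\omega\,e^\top He-2\omega\,e^\top He+4k\omega\operatorname{tr}(V^{-1}H)+1/T.$$

Initially $\Phi\le2$. So (2) gives $\mathbb E\Phi\le3+4kJ\le7kJ$ on every day.

Every vector $\delta$ satisfies

$$|\langle e,\delta\rangle|\le C_0\|\delta\|_{V^{-1}}^2+\frac{\Phi}{4C_0}.\tag{3}$$

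Apply (3) to the increments of the best list and of the proposal. By the choice in step 1, their true values differ by at most

$$2C_0\operatorname{tr}(V^{-1}H)+\frac{k\Phi}{2C_0}.\tag{4}$$

Multiplying by $\omega$ and summing bounds the regret by $2C_0J+7k^2JT/(2C_0)\le6kJ\sqrt T$. $\square$

### 3.2 Learning on Deferred Days

Charging one unit for each deferred day would cost $JT/R$. To do better, we occasionally show all readers the same list. This gives everyone a rough estimate whose uncertainty is described by one public matrix.

We need the log-determinant exploration rule of Foster et al. (2020), whose short proof we include.

**Claim 3.2.** *For a finite set $\mathcal X\subset\mathbb R^d$, a vector $\phi$ and $\gamma>0$, there is a distribution $p$ on $\mathcal X$ such that, for all $\pi^*$ and $x^*\in\mathcal X$,*

$$\mathbb E_{x\sim p}\langle\pi^*,x^*-x\rangle\le\frac{d+1}\gamma+\frac\gamma2\,\mathbb E_{x\sim p}\langle\phi-\pi^*,x\rangle^2.$$

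*Proof.* Work in the span of $\mathcal X$. Let $p$ maximize $\mathbb E_p\langle\phi,x\rangle+\gamma^{-1}\ln\det G$, where $G=\mathbb E_pxx^\top$. The first-order condition gives

$$\langle\phi,x^*\rangle+\gamma^{-1}\|x^*\|^2_{G^{-1}}\le\mathbb E_p\langle\phi,x\rangle+d/\gamma.$$

With $e=\phi-\pi^*$, add the two inequalities

$$-\langle e,x^*\rangle\le\gamma^{-1}\|x^*\|^2_{G^{-1}}+\tfrac\gamma4\mathbb E_p\langle e,x\rangle^2,\qquad \mathbb E_p\langle e,x\rangle\le\gamma^{-1}+\tfrac\gamma4\mathbb E_p\langle e,x\rangle^2.\quad\square$$

Set

$$\rho=q^{3/10}d^{-1/5},\qquad\alpha=\sqrt q/\rho,\qquad\gamma=k^{-1}q^{-1/4}\sqrt{d/\rho}.$$

The service keeps a matrix $W$, initially the identity. Each profile holds a second vector $\phi$, initially uniform. When a list with vector $x$ is shown, write $\zeta=(\sum_jf_j-\langle\phi,x\rangle)x$.

- If some list in the pool has $\|x\|_{W^{-1}}>\rho$, the day is a **probe day** and Section 3.1 is skipped. Show that list to everyone and add $xx^\top$ to $W$. Then replace each reader's $\phi$ by $\mathrm{Step}(\phi,W,\zeta)$.
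- On a reader's **deferred day**, draw her list using Claim 3.2 and replace $\phi$ by $\mathrm{Step}(\phi,W,\alpha\zeta)$.

**Claim 3.3.** *Probe days and deferred days together contribute regret at most $6kJd^{2/5}q^{-3/5}$.*

*Proof.* Each probe multiplies $\det W$ by at least $1+\rho^2\ge2^{\rho^2}$, and $\det W\le(1+T)^d$. So there are at most $J/\rho^2=Jd^{2/5}q^{-3/5}$ probes, each costing at most 1.

Let $e=\phi-\pi^*$ and $\Psi=\|e\|^2_W$. On a probe day, enlarging $W$ adds $\langle e,x\rangle^2$ to $\Psi$. By (1), the update then adds, in expectation, at most

$$-2\langle e,x\rangle^2+4k^2\|x\|^2_{W_{\rm new}^{-1}}+1/T.$$

Moreover,

$$\|x\|^2_{W_{\rm new}^{-1}}=1-\frac{\det W_{\rm old}}{\det W_{\rm new}}\le\ln\frac{\det W_{\rm new}}{\det W_{\rm old}},$$

and these logarithms sum to at most $J$.

On a deferred day, every list has $\|x\|_{W^{-1}}\le\rho$. The expected change in $\Psi$ is therefore at most $-2\alpha\,\mathbb E\langle e,x\rangle^2+4k^2\alpha^2\rho^2+1/T$. Since $\Psi\ge0$, Claim 3.1 gives

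$$\mathbb E\sum_{\rm deferred}\langle e,x\rangle^2\le\frac{7k^2J}{2\alpha}+\frac{2k^2\alpha\rho^2J}q\le\frac{6k^2J\rho}{\sqrt q}.$$

By Claim 3.2, the regret on deferred days is at most

$$\frac{2dJ}{q\gamma}+\frac{3\gamma k^2J\rho}{\sqrt q}=5kJd^{2/5}q^{-3/5}.\qquad\square$$

### 3.3 The Combined Guarantee

**Theorem 3.4.** *For $1\le R\le T$, every reader can be given regret at most*

$$6kJ\Bigl(\sqrt T+d^{2/5}(T/R)^{3/5}\Bigr)+1,$$

*using a private profile of $\tilde O(kd)$ bits and a shared state of $\tilde O(Rnd+kd^2)$ bits. The shared state is computed from the pools and random coins alone.*

*Proof.* A profile contains two rounded vectors and fewer than $J$ bookmarks, each of $O(\log T+k\log n)$ bits. The matrix $W$ takes $\tilde O(kd^2)$ bits. By a Chernoff bound, the archive exceeds $6R+\log_2T$ pools with probability at most $1/T$. In that event we stop learning, at an expected cost of at most 1. Now add Claims 3.1 and 3.3. $\square$

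Theorem 2.3(i) follows by taking $R=\min(T,N/n)$. When $R=T$, the first term suffices, because either $d^{2/5}\le\sqrt T$ or the trivial bound $T$ is already smaller.

The algorithm searches over all lists. Some such cost is expected, since even with $\pi^*$ known it is NP-hard to find the best list. Greedy selection avoids the search at the usual price.

**Claim 3.5.** *A polynomial-time algorithm with the memory bounds of Theorem 3.4 has regret at most $6kJ\sqrt T+JT/R+1$ relative to $(1-1/e)\max_AF_{\pi^*}(A)$.*

*Proof.* Omit probes, and show any list on deferred days. In step 1, fill the positions in order, maximizing each summand. By (3), the true increment at position $j$ is within $\varepsilon_j=2C_0\|\delta_j\|_{V^{-1}}^2+\Phi/(2C_0)$ of the largest available.

Let $\mathrm{gap}_j$ be the optimum minus the value of the first $j$ posts. Submodularity gives $\mathrm{gap}_j\le(1-1/k)\,\mathrm{gap}_{j-1}+\varepsilon_j$, as in Nemhauser et al. (1978). Thus the proposal falls short of the stated benchmark by at most $\sum_j\varepsilon_j$, which equals (4). The rest of Claim 3.1 is unchanged. $\square$

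## 4 The Limits of Sharing

We now prove Theorem 2.3(ii). The idea is that forgetting posts creates new things to learn. Suppose that a reader's values change by $Su$, where $u$ is a short unknown vector and $S$ is a tall matrix that appeared in earlier posts. A system that remembers $S$ only needs to learn $u$. A system that has forgotten $S$ faces what looks like a long unknown vector.

We repeat this recursively, for all readers at once. Each reader could escape by exploring posts meant for the others, so we make those posts unattractive to her. Balancing these two costs gives the exponent $3/5$.

### 4.1 Reduction to Two Posts

Let $D=\lfloor d/8\rfloor$. We use $4D$ features, with all $w_i=1$. Each pool contains a *risky* post and a *safe* post. The safe post covers each of these features with the same probability $p$, so its value to every reader is $p$. One post is shown, and the feedback is a Bernoulli variable whose mean is its value.

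It suffices to prove a bound of $(T/N)^{3/5-\eta}/(64d)$ for such pools. To see this, add $k-1$ filler posts, each completely covering its own new feature. Give each new feature preference $1/k$, and scale the old preferences by $1/k$. Any remaining features get preference zero. Let the reader draw a feature from her preferences and like the first post that covers it, with posts covering independently. The other posts get feedback 0.

A single-post system can simulate a system for these lists. It shows the risky post exactly when the list contains it, and generates the list's feedback from the observed bit and its own coins. If the list contains all the fillers, the two regrets differ by a factor of exactly $k$. If it omits a filler, its regret is at least $1/k$ times the value of the better original post. In both cases the simulation multiplies regret by at most $k$.

### 4.2 A Hard Sequence of Pools

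Let $\tau=T/N$, and set

$$B=\lceil(\ln T)^{1/\eta}\rceil,\qquad L=\Bigl\lfloor\frac{\ln\tau}{5\ln B}\Bigr\rfloor,\qquad m=\lfloor\tau/B^L\rfloor.$$

Let $s$ be the largest multiple of 8 with $2BLs\le D$. For $C$ large enough in terms of $\eta$, the hypotheses force $d$ and $T$ to be large, and they imply

$$L\ge1,\qquad e^{42}\le B\le s,\qquad s\ge\frac D{4BL},\qquad s^2\ge\max(M,D).\tag{5}$$

Define

$$\bar\sigma=(s/D)^{L/2},\quad\Xi=e^{21L}\bar\sigma,\quad\Gamma=2\sqrt D\,4^L,\quad\epsilon=e^{-170L},\quad\kappa^2=\frac\epsilon{5m\bar\sigma^2}.$$

Note that $\Xi\le1$. The two costs to be balanced are

$$K_{\rm explore}=\frac{m\bar\sigma^2}{32\Gamma^2},\qquad K_{\rm forget}=\frac{B^L\sqrt m}{72\,e^{143L}}.$$

We have $\tau^{1/5}/B\le B^L\le\tau^{1/5}$ and $m\ge\tau/(2B^L)$. Also, both $(64L)^L$ and $e^{143L}$ are at most $(\ln T)^{2L}\le\tau^\eta$. Therefore

$$K_{\rm explore}\ge\frac{\tau^{3/5}}{256D(64L)^L}\ge\frac{\tau^{3/5-\eta}}{32d},\qquad K_{\rm forget}\ge\frac{\tau^{3/5}}{102\sqrt B\,e^{143L}}\ge\frac{\tau^{3/5-\eta}}{32d}.\tag{6}$$

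Since $\tau^{3/5-\eta}\ge d^3$ and $\kappa^2\Gamma^2=\epsilon/(160K_{\rm explore})$, we also have $\kappa\Gamma\le1/(4D)$.

**The tree.** Take an ordered $B$-ary tree of depth $L$. We label it independently for each reader $r$, dropping the index $r$ when possible.

Draw $\theta\sim\mathcal N(0,I_D)$. A node at depth $i$ has dimension $n_i=D-iBs\ge D/2$. It carries a matrix $X\in\mathbb R^{n_i\times D}$ and vectors $c,z\in\mathbb R^{n_i}$ satisfying $X\theta=c+z$. The root has $(X,c,z)=(I,0,\theta)$.

At an internal node, draw independent standard Gaussian matrices $S_1,\dots,S_B\in\mathbb R^{n_{i+1}\times s}$. Split vectors in $\mathbb R^{n_i}$ as $(v,u_1,\dots,u_B)$ with $u_j\in\mathbb R^s$, and define

$$P_b(v,u_1,\dots,u_B)=v-D^{-1/2}\sum_{j>b}S_ju_j\qquad(0\le b\le B).$$

Child $b\in\{1,\dots,B\}$ carries

$$X'=P_bX,\qquad c'=P_bc+P_{b-1}z,\qquad z'=(P_b-P_{b-1})z=D^{-1/2}S_bz_{[b]},\tag{7}$$

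where $z_{[b]}$ is the $b$th short block of $z$. Thus $X'\theta=c'+z'$.

At each leaf, draw a uniform row index $\iota$ and a uniform shift $\xi\in[-\Xi,\Xi]$, both common to all readers. Let $x_r$, $c_r$ and $\Delta_r$ be row $\iota$ of reader $r$'s $X$, $c$ and $z$. Then $\langle x_r,\theta_r\rangle=c_r+\Delta_r$.

By (7), $\Delta_r$ is a centered Gaussian with a random variance, which is a product of $L$ independent copies of $\chi_s^2/D$. Hence

$$\mathbb E\Delta_r^2=\bar\sigma^2,\qquad\mathbb E\Delta_r^4=3(1+2/s)^L\bar\sigma^4\le e^{2L}\bar\sigma^4.\tag{8}$$

**Readers and posts.** Fix signatures $\psi_1,\dots,\psi_N\in\{\pm1\}^D$ with $|\langle\psi_r,\psi_{r'}\rangle|\le D/2$ for $r\ne r'$. Random signs have this property with positive probability, by Hoeffding's inequality.

Index the features by $(i,\pm)$ for $i\le2D$. Reader $r$ has preferences

$$\pi^*_{(i,\pm)}=\frac{1\pm a_i}{4D},\qquad a=(4^{L+1}D\kappa\,\theta_r,\ \psi_r).$$

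We visit the leaves from left to right. At each leaf, every reader $r$ in turn *owns* $m$ consecutive days. On these days, the two posts have

$$cover_{\rm risky}(i,\pm)=\frac{1\pm a'_i}2,\quad a'=(4^{-L}x_r,\ \psi_r/2),\qquad p=\frac58+\kappa(c_r+\xi).$$

The value of the risky post to reader $r'$ is

$$\frac12+\frac{\langle\psi_r,\psi_{r'}\rangle}{8D}+\kappa\langle x_r,\theta_{r'}\rangle.\tag{9}$$

Before a pool is presented, its entries are clipped to $[0,1]$ and rounded to multiples of $2^{-\beta}$. The construction uses $NmB^L\le T$ days, and the remaining days are arbitrary.

Call an outcome *good* if $\|\theta_r\|\le2\sqrt D$ and $\|[S_1\cdots S_B]\|_{\rm op}\le3\sqrt D$ for all readers and internal nodes. A standard Gaussian $h\times h'$ matrix has norm above $\sqrt h+\sqrt{h'}+t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001). So the outcome is good with probability at least $1-1/T$.

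On a good outcome, $\|x_r\|\le4^L$, $|\langle x_r,\theta_{r'}\rangle|\le\Gamma$ and $|c_r+\xi|\le3\Gamma$. The preferences are then probability vectors, and no clipping occurs. Before rounding, the risky post exceeds the safe post by $\kappa(\Delta_r-\xi)$ for the day's owner. For everyone else it is worse by at least $1/16-4\kappa\Gamma\ge1/32$.

**A surrogate experiment.** To avoid conditioning on the good event, we run the system on every outcome. Feedback for a safe post has the displayed mean. Feedback for a risky post has mean (9), with $\langle x_r,\theta_{r'}\rangle$ clipped to $[-\Gamma,\Gamma]$.

Call it a *foreign view* when a reader is shown the risky post on a day she does not own. We charge $1/32$ for each foreign view. Let $\bar\Delta_r$ be $\Delta_r$ clipped to $[-\Xi,\Xi]$. On her own days, we charge reader $r$ the amount $\kappa\,\mathrm{loss}(\bar\Delta_r,\xi,\lambda)$, where $\lambda$ indicates that she is shown the risky post and

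$$\mathrm{loss}(y,\xi,\lambda)=(y-\xi)_+-\lambda(y-\xi)\in[0,2\Xi].$$

Let $\mathrm{Cost}$ be the expected total charge, divided by $N$.

On a good outcome, each charge is at most the corresponding regret plus $2^{1-\beta}$. The real and surrogate feedback can be coupled to agree except with probability $NT2^{-\beta}\le1/T$. Since daily charges are at most 1, some good outcome gives an instance with

$$\text{average regret}\ \ge\ \mathrm{Cost}-3.\tag{10}$$

All that follows concerns the surrogate experiment.

### 4.3 From Forgetting to Regret

We bound information using the following standard consequence of the chain rule for relative entropy. Suppose that a transcript $\Pi$ is generated sequentially from $Z$ and from hidden variables that include $Y$. Suppose that changing the means of some of its bits, to values in $[1/3,2/3]$, gives a process that depends on $Z$ alone. Then

$$I(Y;\Pi\mid Z)\le5\,\mathbb E\sum(\text{change in mean})^2.\tag{11}$$

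Indeed, the left side is at most the expected relative entropy between the two processes. The relative entropy from $\mathrm{Ber}(p+t)$ to $\mathrm{Ber}(p)$ is at most $t^2/(p(1-p))$.

Assume from now on that $\mathrm{Cost}\le K_{\rm explore}$. The expected number of foreign views is then at most $32NK_{\rm explore}$. Deleting the last term of (9) from all foreign views therefore contributes at most

$$5\kappa^2\Gamma^2\cdot32NK_{\rm explore}=N\epsilon\tag{12}$$

to the right side of (11).

**Definition 4.1 (Summary).** *A summary at a node is a random variable $\Sigma$, possibly using auxiliary randomness, with two properties:*

- *It determines every reader's $X$ and $c$ at the node, and the system's state when the node's first day begins.*
- *The tuple $(\Sigma,\theta_1,\dots,\theta_N)$ is independent of the draws at the node and its descendants, and of the coins used by the system and the feedback from that day on.*

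**Claim 4.2 (Forgetting).** *There are summaries at the leaves such that, on average over leaves and readers,*

$$\mathbb E\operatorname{Var}(\Delta_r\mid\Sigma,\iota,\Delta_1,\dots,\Delta_{r-1})\ge e^{-37L}\bar\sigma^2.$$

The proof is in Appendix A.

**Claim 4.3.** *If $\mathrm{Cost}\le K_{\rm explore}$, then $\mathrm{Cost}\ge K_{\rm forget}$.*

*Proof.* Fix a leaf, and write $Z_r=(\Sigma,\iota,\Delta_{<r})$. Let $\Pi$ be the transcript of its days. Let $\lambda_r$ be the fraction of reader $r$'s own days there on which she is shown the risky post.

The leaf's pools are determined by $(\Sigma,\iota,\xi)$. To apply (11), replace $c_r+\Delta_r$ by $c_r$ in the feedback on own days, and delete the last term of (9) on foreign views. By the chain rule, (8) and (12),

$$\sum_rI(\Delta_r;\lambda_r\mid Z_r,\xi)\le I(\Delta_1,\dots,\Delta_N;\Pi\mid\Sigma,\iota,\xi)\le5Nm\kappa^2\bar\sigma^2+N\epsilon=2N\epsilon.\tag{13}$$

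Suppose first that $\lambda_r$ were independent of $\Delta_r$ given $(Z_r,\xi)$. The shift $\xi$ is independent of $(Z_r,\Delta_r)$, and $\mathbb E_\xi(y-\xi)_+=(y+\Xi)^2/(4\Xi)$ for $|y|\le\Xi$. The expected loss would thus be at least

$$\mathbb E\Bigl[(\bar\Delta_r-\xi)_+-\bigl(\mathbb E[\bar\Delta_r\mid Z_r]-\xi\bigr)_+\Bigr]=\frac{\mathbb E\operatorname{Var}(\bar\Delta_r\mid Z_r)}{4\Xi}.$$

By (13), Pinsker's inequality and concavity, the actual dependence lowers the average expected loss by at most $2\Xi\sqrt\epsilon$.

It remains to account for clipping. By (8), $\mathbb E(\Delta_r-\bar\Delta_r)^2\le\mathbb E\Delta_r^4/\Xi^2\le e^{-40L}\bar\sigma^2$. Also,

$$\mathbb E\operatorname{Var}(\bar\Delta_r\mid Z_r)\ge\tfrac12\mathbb E\operatorname{Var}(\Delta_r\mid Z_r)-\mathbb E(\Delta_r-\bar\Delta_r)^2.$$

By Claim 4.2, the left side averages at least $e^{-37L}\bar\sigma^2/4$. The average expected loss is therefore at least

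$$\frac{e^{-58L}\bar\sigma}{16}-2e^{-64L}\bar\sigma\ge\frac{e^{-58L}\bar\sigma}{32}.$$

Multiplying by $\kappa mB^L$ gives at least $K_{\rm forget}$. $\square$

Thus $\mathrm{Cost}\ge\min(K_{\rm explore},K_{\rm forget})$ for every system. By (6) and (10), some instance has average regret at least $\tau^{3/5-\eta}/(32d)-3\ge\tau^{3/5-\eta}/(64d)$. Together with Section 4.1, this proves Theorem 2.3(ii).

The theorem also shows that the archive cannot be replaced by a much smaller digest. Consider any scheme with private profiles of $M$ bits and $Q$ shared bits computed from the pools. Running it for $N=Q$ readers uses $M+1$ bits per reader. In the range of Theorem 2.3(ii), regret $\mathrm{poly}(d)\sqrt T$ therefore requires $Q\ge T^{1/6-O(\eta)}/\mathrm{poly}(d)$.

## 5 Related Work

The coverage objective, the use of incremental coverage for feedback, and the benchmark of Definition 2.1 come from El-Arini et al. (2009). Yue and Guestrin (2011) introduced the stochastic feedback model and optimistic greedy selection. They prove $\sqrt T$ regret relative to $1-1/e$ times the optimum. Their method, like the linear bandit algorithm of Abbasi-Yadkori et al. (2011), stores a full matrix.

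Abe et al. (2003) and Foster and Rakhlin (2020) obtain regret $T^{3/4}$ with linear memory. Matrix sketching also saves space (Kuzborskij et al., 2019), but its regret depends on the discarded part of the spectrum. Methods for many users, such as clustering of bandits (Gentile et al., 2014), benefit from similar preferences. In our setting the benefit comes only from shared posts.

Our algorithm borrows several tools:

- The update is an online Newton step (Hazan et al., 2007).
- Sampling a matrix by online leverage is due to Cohen et al. (2016). Calandriello et al. (2017) combine such sampling with Newton steps, and their work is the closest to Section 3.1.
- Reducing the influence of high-leverage observations appears in He et al. (2022).
- Probe days are a form of selective sampling (Cesa-Bianchi et al., 2009).

We add the use of one small archive for all readers, and the division of days that leads to the optimal tradeoff.

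Memory lower bounds for learning include those of Raz (2016) for parities, Dagan et al. (2019) for streaming linear prediction, and Sharan et al. (2019) and OpenAI (2026) for Gaussian regression. For convex optimization and feasibility, see Marsden et al. (2022), Blanchard (2024), Menart et al. (2026), and Yu and Blanchard (2026). These works concern a single learning or optimization task.

The closest of them to Section 4 is Blanchard (2024), who uses nested random subspaces to force polynomial dependence on accuracy. Our recursion was also suggested by Nisan's (1992) generator. The principle that a short message cannot describe a random matrix in many orthogonal directions underlies Marsden et al. (2022). Adding information costs across independent tasks follows the direct-sum method of Chakrabarti et al. (2001). We know of no published work that determines how regret depends on the number of memory-limited learners that share their contexts.

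## 6 Conclusions

We asked whether the small profiles of El-Arini et al. are compatible with the stronger guarantee they wanted, at the optimal rate. They are, provided that the service has enough readers. Two weight vectors and a list of bookmarks per reader suffice, backed by a public archive whose size grows as $T^{1/6}$. With fewer readers, the regret rises to $(T/N)^{3/5}$, and no use of subquadratic memory improves this exponent.

Our results are asymptotic, and we have not tested the algorithm on data. The bounds leave a polynomial gap in $d$, $n$ and $k$, and Theorem 2.3(i) does not cover audiences smaller than $\max(n,d)$. For long lists, our polynomial-time variant needs an archive of $\sqrt T$ pools to reach the rate $\sqrt T$.

## A Forgetting

We prove Claim 4.2. For a random vector $Y$, let $\mathcal D(Y\mid Z)$ be the expected relative entropy from the conditional law of $Y$ given $Z$ to the standard Gaussian law. It is nonnegative, and we use four standard properties.

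1. *Chain rule:* $\mathcal D(Y,Y'\mid Z)=\mathcal D(Y\mid Z)+\mathcal D(Y'\mid Y,Z)$.
2. *Conditioning:* $\mathcal D(Y\mid Z,Z')=\mathcal D(Y\mid Z)+I(Y;Z'\mid Z)$.
3. *Entropy:* if $\mathcal D(Y\mid Z)$ is finite, it equals $\frac12\mathbb E\|Y\|^2+\frac{\dim Y}2\ln(2\pi)-h(Y\mid Z)$.
4. *Variational inequality:* $\mathbb Ef(Y,Z)\le\mathcal D(Y\mid Z)+\mathbb E_Z\ln\mathbb E_Ge^{f(G,Z)}$, for an independent standard Gaussian $G$.

In this appendix, vectors and matrices without a reader index denote tuples over all $N$ readers. Linear operations act on each reader separately.

At every node we construct a summary $\Sigma$ and a representation

$$z_r=\mu_r+\sigma_rg_r\qquad(1\le r\le N),$$

where the vector $\mu_r$ and the scalar $\sigma_r>0$ are determined by $\Sigma$. We track the two numbers

$$K=\mathcal D(g\mid\Sigma),\qquad\Lambda=\sum_r\mathbb E\ln\sigma_r.$$

At the root, $\Sigma$ is the initial state, $g=\theta$, and $K=\Lambda=0$.

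**Lemma A.1.** *Given such a representation at an internal node, there are representations at its children whose average values $K'$ and $\Lambda'$ satisfy*

$$K'\le\Bigl(\frac6s+\frac3B\Bigr)K+6Ns,\qquad\Lambda'\ge\Lambda+N\ln\frac{\sqrt{s/D}}2-\frac4s\Bigl(\frac{3K}B+2Ns\Bigr).$$

*Proof.* Split $g=(v,u)$ with $u=(u_1,\dots,u_B)$. Put $S=(S_1,\dots,S_B)$ and $y=P_0g$. Then

$$P_jg=y+D^{-1/2}\sum_{l\le j}S_lu_l.\tag{14}$$

**Step 1: Changing coordinates.** The matrices $S$ are independent of $(\Sigma,g)$, so $\mathbb E\|y\|^2\le\mathbb E\|v\|^2+\mathbb E\|u\|^2$. Given $S$, the map $(v,u)\mapsto(y,u)$ preserves volume. Property 3 therefore gives $\mathcal D(y,u\mid\Sigma,S)\le K+\frac12\mathbb E\|u\|^2$.

Property 4 with $f=\|u\|^2/4$ gives $\frac12\mathbb E\|u\|^2\le2K+NBs$. Since $\mathcal D(S\mid\Sigma)=0$, we obtain

$$\mathcal D(S,y,u\mid\Sigma)\le3K+NBs.\tag{15}$$

**Step 2: What is known when a child begins.** Let $\mathrm{state}_b$ be the system's state when child $b$ begins. Define

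$$Z_b=(\Sigma,\ S_{\ne b},\ y,\ u_{<b},\ \mathrm{state}_b),\qquad E_b=\mathcal D(u_b\mid S_b,Z_b).$$

The state has at most $Ns^2$ bits, by (5). So (15) and properties 1 and 2 give

$$\mathcal D(S_b\mid Z_b)\le3K+NBs+Ns^2.\tag{16}$$

By (7) and (14), the tuple $(\Sigma,S,y,u_{<b})$ determines $X$, $c$ and $z$ at children $1,\dots,b-1$. Together with the fresh draws in those subtrees, it determines their pools and all their feedback means, except on foreign views. Apply (11) and (12) to the transcript of those subtrees, including the fresh draws. This gives

$$I(u_b;\mathrm{state}_b\mid\Sigma,S,y,u_{<b})\le N\epsilon\le N.$$

The chain rule and (15) give $\sum_b\mathcal D(u_b\mid\Sigma,S,y,u_{<b})\le3K+NBs$. Hence

$$\frac1B\sum_bE_b\le\frac{3K}B+2Ns.\tag{17}$$

**Step 3: Extracting a nearly Gaussian vector.** Fix $b$. Let $\mathbf u=(u^1,\dots,u^{s/2})$ be conditionally independent samples from the law of $u_b$ given $(S_b,Z_b)$. Then

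$$I(S_b;\mathbf u\mid Z_b)\le\mathcal D(\mathbf u\mid S_b,Z_b)=\tfrac s2E_b.\tag{18}$$

For each reader, choose a unit vector $o_0\in\mathbb R^s$, determined by $\Sigma$, whose span contains the block $\mu_{[b]}$. Apply Gram–Schmidt to $o_0,u^1,\dots,u^{s/2}$, obtaining orthonormal vectors $o_0,\dots,o_{s/2}$. Let $t_j$ be the distance from $u^j$ to the span of $o_0,\dots,o_{j-1}$. It is positive almost surely, because $E_b$ is finite.

Put $G_j=S_bo_j$. For fixed $(Z_b,\mathbf u)$, the map $S_b\mapsto(G_0,\dots,G_{s/2})$ takes the standard Gaussian law to the standard Gaussian law. By data processing, the chain rule, (16) and (18),

$$\sum_{j=1}^{s/2}\mathcal D(G_j\mid Z_b,\mathbf u,G_0,\dots,G_{j-1})\le3K+NBs+Ns^2+\tfrac s2E_b.$$

Since $B\le s$, some fixed $j\ge1$ satisfies

$$\mathcal D(G_j\mid Z_b,\mathbf u,G_0,\dots,G_{j-1})\le6K/s+4Ns+E_b.\tag{19}$$

Now realize $\mathbf u$ by taking $u^j$ to be the actual $u_b$, and drawing the other samples with fresh auxiliary randomness. This preserves the joint law of $(S_b,Z_b,\mathbf u)$. Define

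$$\Sigma'=(Z_b,\mathbf u,G_0,\dots,G_{j-1}),\qquad g'=G_j,\qquad\sigma'_r=D^{-1/2}\sigma_rt_{j,r}.$$

By (7), the child has

$$z'=D^{-1/2}S_b(\mu_{[b]}+\sigma u_b)=\mu'+\sigma'g'.$$

Here $\mu'$ is a linear combination of $G_0,\dots,G_{j-1}$ with coefficients determined by $\Sigma'$.

We check that $\Sigma'$ is a summary. It determines the state, and it determines $P_b$ and hence $X'$. It also determines

$$c'=P_bc+P_b\mu-D^{-1/2}S_b\mu_{[b]}+\sigma P_{b-1}g,$$

because $G_0$ supplies the third term and (14) supplies the fourth. Finally, $\Sigma'$ uses none of the draws or coins belonging to child $b$ or its descendants, nor any later coins.

Averaging (19) over $b$ and using (17) proves the bound on $K'$.

**Step 4: The new scale.** We have $\mathcal D(u^j\mid S_b,Z_b,u^{<j})=E_b$. If $u^j$ were an independent standard Gaussian, the variables $t_{j,r}^2$ would be independent, each with law $\chi^2_{s-j}$. Since $s-j\ge s/2$,

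$$\mathbb E\bigl(s/\chi^2_{s-j}\bigr)^{s/8}=\prod_{l=1}^{s/8}\frac s{s-j-2l}\le4^{s/8}.$$

Property 4 with $f=\frac s8\sum_r\ln(s/t_{j,r}^2)$ now gives

$$\sum_r\mathbb E\ln t_{j,r}\ge N\ln\frac{\sqrt s}2-\frac{4E_b}s.$$

Averaging over $b$ and using (17) proves the bound on $\Lambda'$. $\square$

*Proof of Claim 4.2.* By (5), $6/s+3/B\le1/2$. Induction with Lemma A.1 shows that the average of $K$ at every depth is at most $12Ns$. Consequently, each level adds at least $N(\ln\sqrt{s/D}-17)$ to the average of $\Lambda$. At the leaves, that average is at least $N(\ln\bar\sigma-17L)$.

At a leaf, let $g_\iota\in\mathbb R^N$ collect coordinate $\iota$ of every reader's $g$. Properties 1 and 2 give $\mathcal D(g_\iota\mid\Sigma,\iota)\le K/n_L$. On average over leaves, this is at most $24Ns/D\le N$. By the chain rule, $\mathcal D(g_{\iota,r}\mid\Sigma,\iota,g_{\iota,<r})$ therefore averages at most 1 over leaves and readers.

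A real distribution of variance $v$ has relative entropy at least $-(1+\ln v)/2$ to the standard Gaussian. This follows from property 3 and the maximum-entropy property of Gaussians. So the logarithm of the conditional variance of $g_{\iota,r}$ has average expectation at least $-3$.

Given $(\Sigma,\iota)$, each $\Delta_r$ is an affine function of $g_{\iota,r}$ with slope $\sigma_r>0$. Hence, on average over leaves and readers,

$$\mathbb E\ln\operatorname{Var}(\Delta_r\mid\Sigma,\iota,\Delta_{<r})\ge2(\ln\bar\sigma-17L)-3\ge\ln\bar\sigma^2-37L.$$

Jensen's inequality completes the proof. $\square$
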